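# Semi-supervised Kernel Regression with an Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of the semi-supervised regression model of Ji et al. (2012). In this model the integral operator has bounded eigenfunctions and eigenvalues at most $a^2k^{-p}$, and some function of norm at most $R$ has error at most $\varepsilon^2$. For every $p>1/2$, a cascade of ridge regressions attains expected error $O(\varepsilon^2)$ from $O((aR/\varepsilon)^{2/p})$ examples, labeled and unlabeled together. The bound has no logarithmic factor and needs no eigengap. It is optimal even among learners that know the marginal distribution. For $p\le1/2$ we find the optimal number of labels both with and without unlabeled data. It follows that unlabeled data can save more than a constant factor exactly when $p\le 1/2$.

## 1. Introduction

A common way to use unlabeled data is to estimate the leading eigenfunctions of a kernel integral operator and regress the labels on them. Ji et al. (2012) analyzed this method for bounded eigenfunctions and eigenvalues at most $a^2k^{-p}$ with $p>2$. Suppose a function of norm at most $R$ has error $\varepsilon^2$, and write

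$$t=\varepsilon^2/R^2,\qquad s=(aR/\varepsilon)^{2/p}.$$

Their main theorem gives error $O(\varepsilon^2)$ from order $s^{2p/(p-1)}\ln^2N$ labels, where the total number $N$ of examples is at least of order $a^2t^{-2}$. It also requires an eigengap and a uniform bound on the residual. Kim & Kim (2026) extend the method to noisy covariates and keep both $p>2$ and the eigengap.

Two other lines of work give better label counts. The first applies matrix concentration to least squares or kernel ridge regression (Cohen et al., 2013; Bach, 2017; Long et al., 2024). For $p>1$ it needs order $s\ln(s/\delta)$ examples at confidence $1-\delta$, and it gives noiseless rates that are optimal up to logarithms. The factor $\ln s$ is inherent in the argument, because approximating a covariance in all directions contains the coupon collector's problem. The second line is multilevel Monte Carlo (Krieg, 2019). It avoids the logarithm, and essentially settles the case of a known marginal, but it needs the exact eigenfunctions.

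We obtain the optimal order when the marginal is unknown, and extend it to $p\le1$. For fixed confidence, a fixed eigenfunction bound and $st\le1$, we prove matching upper and lower bounds of the following orders.

| Decay | Labels, given enough unlabeled data | Labels, given no unlabeled data |
|---|---|---|
| $p>1/2$ | $s$ | $s$ |
| $p=1/2$ | $s$ | $s\ln(e/(st))$ |
| $p<1/2$ | $s$ | $s\,(st)^{-(1-2p)/(1-p)}$ |

When $st>1$, every entry is $1/t$. This decides, for the present model, when unlabeled data improve the minimax sample complexity. Göpfert et al. (2019) study that question for classification. Our main tool is an upper bound on the *expected resolvent* of a sample covariance, which holds at sample sizes too small for the covariance to concentrate.

We describe the algorithm in Section 2, state the bounds in Section 3 and prove them in Section 4. Section 5 lists what remains open.

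## 2. Algorithm

Let $\kappa$ be a Mercer kernel on a compact set $\mathcal X$, with $\kappa(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. Write $\kappa_x=\kappa(x,\cdot)$. The learner knows $\kappa$ and receives $N$ independent examples, $n$ of them with labels. We assume $\mathrm E y^2<\infty$ and set

$$f(x)=\mathrm E[y\mid x],\qquad \mathcal E(h)=\mathrm E(y-h(x))^2,\qquad\sigma^2=\mathcal E(f).$$

Unmarked norms and inner products of functions are those of $L_2=L_2(P_{\mathcal X})$, so $\mathcal E(h)=\sigma^2+\|h-f\|^2$. Ji et al. treat the case $\sigma=0$.

The algorithm runs ridge regressions on growing batches with decreasing regularization. At a point that the current batch covers poorly, it falls back on its previous prediction.

**Algorithm 1** Cascade of ridge regressions

1. **Input:** $\tau>0$, $d\ge1$, $\alpha\in(0,2]$, $\eta\in(0,1]$.
2. Set $K=\max\{8/\alpha,32/\eta\}$, $J=\lceil\alpha^{-1}\log_2(2d)\rceil$ and $g_J=0$.
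3. For $j=J-1,\dots,0$:
   - Set $m=\lceil Kd\,2^{-\alpha j}\rceil$ and $\gamma=m(2^j\tau)^2/2$.
   - Take fresh unlabeled points $z_1,\dots,z_m$ and fresh labeled examples $(x_1,y_1),\dots,(x_m,y_m)$.
   - With $\psi(x)=m^{-1/2}(\kappa(x,z_1),\dots,\kappa(x,z_m))^\top$, compute
   $$G=\gamma I+\sum_i\psi(x_i)\psi(x_i)^\top,\quad w=G^{-1}\sum_iy_i\psi(x_i),\quad \ell(x)=\psi(x)^\top G^{-1}\psi(x).$$
   - With $\theta(x)=(1+\ell(x))^{-2}$, set
   $$g_j(x)=\theta(x)\,w^\top\psi(x)+(1-\theta(x))\,g_{j+1}(x).$$
4. **Output:** $\widehat g=g_0$.

The weight $\theta$ is that of Forster & Warmuth (2002), who shrink toward zero; see also Mourtada et al. (2022). The geometric schedule follows Krieg (2019). The features $\psi$ are the empirical kernel map (Schölkopf & Smola, 2002). Their inner products estimate the kernel of the squared integral operator, an instance of the spectral transformations studied by Zhai et al. (2024).

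## 3. Generalization Error Bounds

We begin with a lower bound for learners that know the marginal, and then attain it with finitely many unlabeled examples. Slowly decaying eigenvalues are treated last.

### 3.1. Generalization error for an infinite number of unlabeled examples

Let $Lh=\mathrm E[h(x)\kappa_x]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with $L_2$-orthonormal eigenfunctions $\phi_k=\lambda_k^{-1}L\phi_k$. We use three assumptions.

- **A0** *Accurate predictor.* Some $g\in\mathcal H$ has $\|g\|_{\mathcal H}\le R$ and $\mathcal E(g)\le\varepsilon^2$.
- **A1** *Eigenvalue decay.* $\lambda_k\le a^2k^{-p}$ for all $k$, where $p>0$.
- **A2** *Eigenfunctions bounded on average.* $\sum_{k\le j}\phi_k(x)^2\le C^2j$ for all $j$ and $x$, where $C\ge1$.

Each is weaker than the assumption of the same name in Ji et al. Throughout, $t\le1\le s$ and $0<\delta<1/2$, and

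$$n_*=\min\{C^2s,\ 1/t\}.$$

All our lower bounds use noiseless labels and eigenfunctions with $|\phi_k|\le C$.

**Theorem 1.** *Let $B\ge1$, $s\ge2(2B)^{1/p}$ and $4BC^2t\le1$. Suppose a learner that knows $P_{\mathcal X}$ achieves $\mathcal E(\widehat g)\le B\varepsilon^2$ with probability at least $1-\delta$ on every problem satisfying A0–A2. Then*

$$n\ge\frac14\min\Big\{\frac{C^2s}{(2B)^{1/p}},\frac1{2Bt}\Big\}\ln\frac1{2\delta}.$$

### 3.2. Generalization error for a finite number of unlabeled examples

Our main result attains this bound with as many unlabeled examples as labeled ones.

**Theorem 2.** *Assume A0–A2 with $p>1/2$. With parameters depending only on $a,p,C,t$, Algorithm 1 uses $n=O_p(n_*)$ labels and $N=2n$ examples, and*

$$\mathrm E\,\mathcal E(\widehat g)\le6\varepsilon^2.$$

*The pointwise median of $O(\ln(1/\delta))$ independent runs has error at most $192\varepsilon^2$ with probability at least $1-\delta$.*

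**Remark 1** For $p>1$ and $\delta\le1/s$, the count $s\ln(1/\delta)$ has the same order as the count from matrix concentration, and Theorem 1 shows that nothing can be gained there. Theorem 2 improves on that approach for larger $\delta$ and in expectation. It also covers $1/2<p\le1$, where the usual effective dimension $\sum_k\lambda_k/(\lambda_k+t)$ is not bounded by any function of $s$.

**Remark 2** A supervised learner with $2n$ labels can run Algorithm 1 by ignoring half of them. For $p>1/2$, unlabeled data therefore save at most a constant factor in the minimax sense. The supervised rate $n^{-p/(p+1)}$ with which Ji et al. compare their bound concerns noisy labels and does not apply to their model.

Theorem 2 follows from an oracle inequality that needs none of A0–A2. Define

$$D(u)=\sup_x\sum_k\frac{\lambda_k^2}{\lambda_k^2+u^2}\phi_k(x)^2,\qquad \mathcal A(u)=\sigma^2+u^2\langle f,(L^2+u^2)^{-1}f\rangle.$$

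Up to a factor of two, $D$ is the maximal degree of freedom of order two of Long et al. (2024).

**Theorem 3.** *Suppose that*

$$D(u)\le d\,(\tau/u)^\alpha\quad\text{for all }u\ge\tau.\tag{1}$$

*Then Algorithm 1 uses $n\le6Kd/\alpha$ labels and $N=2n$ examples, and*

$$\mathrm E\,\mathcal E(\widehat g)\le(1+\eta)\,\mathcal A(\tau).$$

*Moreover, every $h\in\mathcal H$ satisfies*

$$\sqrt{\mathcal A(\tau)}\le\sqrt{\mathcal E(h)}+\sqrt{\tau/2}\,\|h\|_{\mathcal H}.\tag{2}$$

Taking $\eta$ and $\tau/t$ small replaces the constant 6 in Theorem 2 by any constant above 1, at the cost of a constant factor in $n$. Theorem 3 also gives rates under a source condition.

**Corollary 1.** *Assume A1–A2 with $p>1/2$, and let $f=L^{r/2}h$ with $\|h\|\le1$ and $0<r\le2$. There is $c=c(a,p,r,C)$ such that, for $n\ge\max\{c,\sigma^2\}$, suitable parameters give*

$$\mathrm E\|\widehat g-f\|^2\le c\left(n^{-pr}+(\sigma^2/n)^{pr/(pr+1)}\right)$$

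*from at most $n$ labeled and $n$ unlabeled examples.*

For $\sigma=0$, this is the $L_2$ rate that Long et al. obtain for kernel ridge regression, without their logarithmic factors.

For finite $N$, Ji et al. place their assumptions on the empirical operator $\widehat L_Nh=N^{-1}\sum_ih(x_i)\kappa_{x_i}$. Let $\widehat\lambda_k$ be its eigenvalues and $\widehat\phi_k$ its $\mathcal H$-orthonormal eigenfunctions. The assumptions are:

- **B1** $\widehat\lambda_k\le a^2k^{-p}$ for all $k$.
- **B2** $|\widehat\phi_k(x)|\le\widehat C\sqrt{\lambda_k}$ for all $k$ and $x$, where we take $\widehat C\ge1$.

**Corollary 2.** *Assume A0, $\sigma=0$, $p>1$ and $N\ge8t^{-2}\ln(2/\delta)$, and let $\varepsilon_{\max}=\sup|f-g|$. There is a learner that uses the labels of $O_p(\widehat C^2s\ln(1/\delta))$ randomly chosen examples and has the following property. Outside an event of probability $3\delta$, if B1–B2 hold then its error is $O(\varepsilon^2+\varepsilon_{\max}^2\ln(1/\delta)/N)$.*

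With their assumption $\varepsilon_{\max}^2=O(n\varepsilon^2/\ln N)$ and $\delta=N^{-3}$, this error is $O(\varepsilon^2)$. No eigengap is needed.

### 3.3. Generalization error for slowly decaying eigenvalues

Let $p\le1/2$. If $st>1$, then $n_*=1/t$, and the proof of Theorem 2 shows that $O(1/t)$ examples suffice for every kernel. So suppose $st\le1$. Since $a^2=s^pt$, this regime describes small eigenvalues with a long, nearly flat tail. Put

$$N_*=\begin{cases}s\ln(e/(st)),&p=1/2,\\ s\,(st)^{-(1-2p)/(1-p)},&p<1/2.\end{cases}$$

**Theorem 4.** *Let $p\le1/2$ and $st\le1$, and consider problems satisfying A0–A2.*

*(a) Given $\lceil8t^{-3}\ln(2/\delta)\rceil$ additional unlabeled points, $O(n_*\ln(1/\delta))$ labeled examples suffice for error $O(\varepsilon^2)$ with probability at least $1-2\delta$.*

*(b) Without unlabeled points, $O_p(C^2N_*)$ labeled examples suffice for expected error at most $6\varepsilon^2$.*

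*(c) Let $B\ge1$ and $s\ge(20B)^{1/p}$. Any learner with $N\le N_*/(1200B^2)$ examples, even if all are labeled, has error above $B\varepsilon^2$ with probability at least $1/16$ on some problem with $C=1$.*

**Remark 3** For fixed $s$, the ratio $N_*/s$ tends to infinity as $t\to0$. The condition $p>1/2$ in Theorem 2 is therefore sharp. At $p=1/4$, for example, unlabeled data reduce the number of labels from order $s^{1/3}t^{-2/3}$ to order $s$.

## 4. Analysis

### 4.1. Analysis for an infinite number of unlabeled examples

**Proof of Theorem 1** Put $T=2Bt$. Let $m$ be the largest power of two not exceeding $\min\{(a^2/T)^{1/p},1/(C^2T)\}$. The hypotheses give $m\ge2$. On $\mathcal X=\{0,\dots,m\}$, give each nonzero point mass $q=1/(C^2m)\le1/2$, and let $\kappa(i,j)=(T/q)\mathbf 1\{i=j\ne0\}\le1$.

The only positive eigenvalue is $T\le a^2m^{-p}$, with multiplicity $m$. As eigenfunctions take $C$ times the rows of a Hadamard matrix. Thus A1 and A2 hold.

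The targets $f_\pm=\pm R\sqrt{T/q}\,\mathbf 1_{\{1\}}$ have $\mathcal H$-norm $R$, and $\|f_+-f_-\|=2\sqrt{2B}\,\varepsilon$. No function has error at most $B\varepsilon^2$ for both. They generate the same data when the point 1 is not among the labeled examples. Hence $2\delta\ge(1-q)^n\ge e^{-2qn}$, that is, $n\ge\frac12C^2m\ln\frac1{2\delta}$. The choice of $m$ gives the claim. □

### 4.2. Analysis for a finite number of unlabeled examples

We use the following standard facts. The functions $\sqrt{\lambda_k}\phi_k$ are orthonormal in $\mathcal H$, so $\sum_k\lambda_k\phi_k(x)^2\le\kappa(x,x)$. In $L_2$, every $h\in\mathcal H$ lies in the closed span of the $\phi_k$, and $\sum_k\langle h,\phi_k\rangle^2/\lambda_k\le\|h\|_{\mathcal H}^2$. Since $\langle\kappa_x,h\rangle=(Lh)(x)$, we have on $L_2$

$$\mathrm E[\kappa_x\otimes\kappa_x]=L^2,\qquad D(u)=\sup_x\langle\kappa_x,(L^2+u^2)^{-1}\kappa_x\rangle.\tag{3}$$

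The upper bounds rest on two lemmas. The first controls one stage of the cascade, and the second is the usual median argument.

**Lemma 1.** *Assume (1). Run one stage with $m\ge8d/\alpha$, $\gamma=m\tau^2/2$ and a fixed previous predictor $g_{\rm old}$. Its output satisfies*

$$\mathrm E\,\mathcal E(g_{\rm new})\le\mathcal A(\tau)+\frac{4d}m\,\mathcal E(g_{\rm old}).$$

**Lemma 2.** *Let $k\ge32\ln(1/\delta)$ be odd. If $k$ independent predictors each have expected error at most $e_0$, their pointwise median has error at most $32e_0$ with probability at least $1-\delta$.*

Lemma 1 depends on the following resolvent inequality. Its recursion for an effective sample size resembles Sollich's heuristic approximations to Gaussian process learning curves, which are not bounds in general (Sollich & Halees, 2002). Using the largest leverage gives an inequality between operators.

**Proposition 1.** *Let $v_1,\dots,v_m$ be i.i.d. in a bounded subset $V$ of a separable Hilbert space, with $\Sigma=\mathrm E[v_1\otimes v_1]$. For $\gamma>0$ put $\rho(b)=\sup_{v\in V}\langle v,(\gamma+b\Sigma)^{-1}v\rangle$. If $b\ge0$ and $m\ge b+2\int_0^b\rho(u)\,du$, then*

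$$\mathrm E\Big(\gamma+\sum_{i=1}^mv_i\otimes v_i\Big)^{-1}\preceq(\gamma+b\Sigma)^{-1}.$$

**Proof of Proposition 1** Write $\|h\|_M^2=\langle h,Mh\rangle$. For $W\succeq\gamma I$, the Woodbury identity gives

$$\Big\langle h,\Big(W+\sum_iv_i\otimes v_i\Big)^{-1}h\Big\rangle=\min_\beta\Big\{\Big\|h-\sum_i\beta_iv_i\Big\|^2_{W^{-1}}+|\beta|^2\Big\}.\tag{4}$$

Define $b_0=0$, $\Delta_i=1/(1+\rho(b_i))$ and $b_{i+1}=b_i+\Delta_i$. Put $W_i=\gamma+b_i\Sigma$ and $M_i=(\gamma+\sum_{j\le i}v_j\otimes v_j)^{-1}$. We show by induction that $\mathrm EM_i\preceq W_i^{-1}$. Equality holds for $i=0$.

Fix $h$, and let $\zeta=W_{i+1}^{-1}h$ and $\beta=\Delta_i\langle\zeta,v_{i+1}\rangle$. Then

$$h-\mathrm E[\beta v_{i+1}]=h-\Delta_i\Sigma\zeta=W_i\zeta,\qquad \mathrm E\beta^2=\Delta_i^2\langle\zeta,\Sigma\zeta\rangle.$$

Apply (4) with $W=M_i^{-1}$ and this $\beta$. Since $M_i$ is independent of $v_{i+1}$, the induction hypothesis gives

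$$\begin{aligned}\mathrm E\langle h,M_{i+1}h\rangle&\le\mathrm E\|h-\beta v_{i+1}\|^2_{W_i^{-1}}+\mathrm E\beta^2\\&\le\|W_i\zeta\|^2_{W_i^{-1}}+(1+\rho(b_i))\,\mathrm E\beta^2\\&=\langle\zeta,(W_i+\Delta_i\Sigma)\zeta\rangle=\langle h,W_{i+1}^{-1}h\rangle.\end{aligned}$$

The second line bounds the variance of $\beta v_{i+1}$ by its second moment. This completes the induction.

It remains to show that $b_m\ge b$. By Cauchy–Schwarz, $\langle h,\Sigma h\rangle=\mathrm E\langle h,v_1\rangle^2\le\rho(b_i)\langle h,W_ih\rangle$. Hence $W_{i+1}\preceq2W_i$, and so $\rho(u)\ge\rho(b_i)/2$ on $[b_i,b_{i+1}]$. Therefore

$$\int_{b_i}^{b_{i+1}}(1+2\rho)\ge\Delta_i(1+\rho(b_i))=1.$$

Summing gives $\int_0^{b_m}(1+2\rho)\ge m\ge\int_0^b(1+2\rho)$, so $b_m\ge b$. □

**Proof of Lemma 1** Apply Proposition 1 in $L_2$ with $V=\{\kappa_x:x\in\mathcal X\}$ and $b=m/2$, so that $\gamma=b\tau^2$. By (3) and (1), for $0<u\le b$,

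$$\rho(u)=\frac1uD\big(\tau\sqrt{b/u}\big)\le\frac du\Big(\frac ub\Big)^{\alpha/2}.$$

Thus $b+2\int_0^b\rho\le m/2+4d/\alpha\le m$, and

$$\mathrm E\Big(\gamma+\sum_{i=1}^m\kappa_{x_i}\otimes\kappa_{x_i}\Big)^{-1}\preceq\frac2m(L^2+\tau^2)^{-1}.\tag{5}$$

The same holds with $z_i$ in place of $x_i$. We use (5) once for each sample.

*Approximation.* Identity (4) with $W=\gamma I$ and $\beta=w'/\sqrt m$ gives

$$\min_{w'}\Big\{\mathcal E(w'^\top\psi)+\frac\gamma m|w'|^2\Big\}=\sigma^2+\gamma\Big\langle f,\Big(\gamma+\sum_i\kappa_{z_i}\otimes\kappa_{z_i}\Big)^{-1}f\Big\rangle.\tag{6}$$

By (5), the expectation of (6) is at most $\mathcal A(\tau)$.

*Leverage.* Fix $x$. By (4) in $\mathbb R^m$,

$$\ell(x)=\min_\beta\Big\{\gamma^{-1}\Big|\psi(x)-\sum_i\beta_i\psi(x_i)\Big|^2+|\beta|^2\Big\}.$$

For fixed $\beta$, the expression in braces has expectation $\gamma^{-1}\|\kappa_x-\sum_i\beta_i\kappa_{x_i}\|^2+|\beta|^2$ over $z_1,\dots,z_m$. The expectation of a minimum is at most the minimum of the expectations. So (4), (5) and (3) give

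$$\mathrm E\,\ell(x)\le\mathrm E\Big\langle\kappa_x,\Big(\gamma+\sum_i\kappa_{x_i}\otimes\kappa_{x_i}\Big)^{-1}\kappa_x\Big\rangle\le\frac{2d}m\qquad\text{for every }x.\tag{7}$$

*Leaving one out.* Let $(x_0,y_0)$ be an independent test example. Let $w^+$ be the ridge solution on examples $0,\dots,m$ with the same $\psi$ and $\gamma$, and let $r_i=y_i-\psi(x_i)^\top w^+$. The Sherman–Morrison formula gives $y_0-w^\top\psi(x_0)=(1+\ell(x_0))r_0$. By convexity of the square and $1-\theta\le2\ell$,

$$(y_0-g_{\rm new}(x_0))^2\le r_0^2+2\ell(x_0)\,(y_0-g_{\rm old}(x_0))^2.$$

Conditioning on $(x_0,y_0)$ and using (7), the last term has expectation at most $(4d/m)\mathcal E(g_{\rm old})$.

Given $z=(z_1,\dots,z_m)$, the residuals are exchangeable. For any $w'$ depending only on $z$, optimality of $w^+$ gives

$$\mathrm E[r_0^2\mid z]=\frac1{m+1}\mathrm E\Big[\sum_{i=0}^mr_i^2\,\Big|\,z\Big]\le\mathcal E(w'^\top\psi)+\frac\gamma{m+1}|w'|^2.$$

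Taking the minimizer in (6) yields $\mathrm Er_0^2\le\mathcal A(\tau)$. □

**Proof of Lemma 2** Call a predictor good if its error is at most $8e_0$. By Markov's and Hoeffding's inequalities, at most $k/4$ predictors are not good, except with probability $e^{-k/32}\le\delta$. At each $(x,y)$, at least $k/2$ predictors are at least as far from $y$ as the median is, and at least $k/4$ of these are good. The squared residual of the median is therefore at most $4/k$ times the sum of the squared residuals of the good predictors. Integrating gives the claim. □

**Proof of Theorem 3** Put $\tau_j=2^j\tau$ and $d_j=2^{-\alpha j}d$. Condition (1) holds with $(\tau_j,d_j)$ in place of $(\tau,d)$, and $\mathcal A(\tau_j)\le4^j\mathcal A(\tau)$. Stage $j$ has $m\ge Kd_j$, and its data are independent of $g_{j+1}$. Lemma 1 gives

$$\mathrm E\,\mathcal E(g_j)\le4^j\mathcal A(\tau)+\frac\eta8\,\mathrm E\,\mathcal E(g_{j+1}).$$

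Averaging over $x$ in the definition of $D$ shows that $\lambda_1^2/(\lambda_1^2+\tau_J^2)\le D(\tau_J)\le d_J\le1/2$. Thus $\lambda_1\le\tau_J$, and $\mathcal E(g_J)=\sigma^2+\|f\|^2\le2\mathcal A(\tau_J)$. Unrolling the recursion,

$$\mathrm E\,\mathcal E(g_0)\le\Big(\sum_{j<J}(\eta/2)^j+2(\eta/2)^J\Big)\mathcal A(\tau)\le(1+\eta)\mathcal A(\tau).$$

For $j<J$ we have $d_j>1/2$, so stage $j$ uses at most $2Kd_j$ labels. Since $1-2^{-\alpha}\ge3\alpha/8$ on $(0,2]$, the total is at most $6Kd/\alpha$.

For (2), let $Q=\tau(L^2+\tau^2)^{-1/2}$, which is a contraction. From $\tau^2\lambda/(\lambda^2+\tau^2)\le\tau/2$ we get $\|Qh\|^2\le(\tau/2)\|h\|_{\mathcal H}^2$. Finally,

$$\mathcal A(\tau)=\sigma^2+\|Qf\|^2\le\sigma^2+(\|f-h\|+\|Qh\|)^2\le\big(\sqrt{\mathcal E(h)}+\|Qh\|\big)^2.\qquad\square$$

**Proof of Theorem 2** Summation by parts and A2 give $\sum_kc_k\phi_k(x)^2\le C^2\sum_kc_k$ for every nonincreasing sequence $c_k\ge0$. Hence

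$$D(u)\le C^2\int_0^\infty\min\{1,a^4u^{-2}v^{-2p}\}\,dv=\frac{2p}{2p-1}C^2(a^2/u)^{1/p}.\tag{8}$$

Also, since $\lambda^2/(\lambda^2+u^2)\le\lambda/(2u)$, every kernel satisfies

$$D(u)\le\sup_x\kappa(x,x)/(2u).\tag{9}$$

So (1) holds at $\tau=t$, both with $(d,\alpha)=(\frac{2p}{2p-1}C^2s,1/p)$ and with $(d,\alpha)=(1/t,1)$. Use the pair with the smaller $d$, and take $\eta=1$. By (2), $\mathcal A(t)\le(1+2^{-1/2})^2\varepsilon^2\le3\varepsilon^2$. Theorem 3 and Lemma 2 finish the proof. □

**Proof of Corollary 1** Since $\tau^2\lambda^r/(\lambda^2+\tau^2)\le\tau^r$, we have $\mathcal A(\tau)\le\sigma^2+\tau^r$. Let $c'=6p\max\{8p,32\}$. For $1\le d\le n/c'$, set $\eta=c'd/n$ and $\alpha=1/p$, and choose $\tau$ so that the right side of (8) equals $d$ at $u=\tau$. By Theorem 3, the algorithm uses at most $n$ labels and

$$\mathrm E\|\widehat g-f\|^2\le\eta\sigma^2+2\tau^r=O(\sigma^2d/n+d^{-pr}).$$

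Take $d=\min\{n/c',(n/\sigma^2)^{1/(pr+1)}\}$. □

We next need a result of Rosasco et al. (2010, Theorem 7). With probability at least $1-\delta$, as operators on $\mathcal H$,

$$\|\widehat L_N-L\|_{HS}\le\sqrt{8\ln(2/\delta)/N}.\tag{10}$$

**Proof of Corollary 2** Let $\|\cdot\|_N$ be the $L_2$ norm of the empirical measure $P_N$, and put $\bar\varepsilon=\|f-g\|_N$. By (10) and the Chernoff bound, with probability at least $1-2\delta$,

$$\|\widehat L_N-L\|_{HS}\le t,\qquad\bar\varepsilon^2\le2\varepsilon^2+\varepsilon_{\max}^2\ln(1/\delta)/N.$$

Fix such a sample, and suppose it satisfies B1–B2. Weyl's inequality gives $\lambda_k\le\widehat\lambda_k+t$. The normalized eigenfunctions for $P_N$ are $\widehat\phi_k/\widehat\lambda_k^{1/2}$. So for $u\ge t$, the function $D(u)$ of $P_N$ is at most

$$\widehat C^2\sum_k\frac{\widehat\lambda_k(\widehat\lambda_k+u)}{\widehat\lambda_k^2+u^2}\le2\widehat C^2\sum_k\min\{1,\widehat\lambda_k/u\}\le\frac{2p}{p-1}\widehat C^2s\,(t/u)^{1/p}.$$

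Apply Theorem 3 and Lemma 2 to $P_N$. This is possible because $n$ draws with replacement can be simulated from a uniformly random subset of size $\min\{n,N\}$. With probability at least $1-\delta$, we obtain $\widehat g$ with $\|\widehat g-f\|_N\le8(\bar\varepsilon+\varepsilon)$.

Output a minimizer $\widetilde g$ of $\|h-\widehat g\|_N$ over $\|h\|_{\mathcal H}\le R$. Then $\|\widetilde g-g\|_N\le2\|\widehat g-g\|_N=O(\bar\varepsilon+\varepsilon)$, and

$$\|\widetilde g-g\|^2=\langle\widetilde g-g,L(\widetilde g-g)\rangle_{\mathcal H}\le\|\widetilde g-g\|_N^2+4R^2t.$$

Since $R^2t=\varepsilon^2$ and $\|g-f\|\le\varepsilon$, the claim follows. □

### 4.3. Analysis for slowly decaying eigenvalues

Put $k_0=a^{-2/(1-p)}$. Then $a^2k_0^{-p}=1/k_0$ and $k_0=s(st)^{-1/(1-p)}\ge s$. For $p<1/2$ we also have $N_*=1/(k_0t^2)\le1/t$.

**Proof of Theorem 4(a)** If $n_*=1/t$, use (9) as in the proof of Theorem 2. Otherwise we first project onto the leading empirical eigenfunctions, as Ji et al. do. Operators in this proof act on $\mathcal H$.

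Form $\widehat L$ from the additional points. By (10), $\|\widehat L-L\|\le t^{3/2}$ with probability at least $1-\delta$. Let $\widehat\Pi$ be the spectral projector of $\widehat L$ for $[2t,\infty)$, and let $\Pi$ be that of $L$ for $(t,\infty)$. By A1, $\Pi$ has rank at most $s$. The operator $Z=(I-\Pi)\widehat\Pi$ satisfies

$$Z\widehat L-LZ=(I-\Pi)(\widehat L-L)\widehat\Pi,\qquad\|Z\widehat L\|\ge2t\|Z\|,\qquad\|LZ\|\le t\|Z\|.$$

Hence $\|Z\|\le\sqrt t$. Moreover,

$$\|\Pi\kappa_x\|_{\mathcal H}^2\le\sum_{k\le s}\lambda_k\phi_k(x)^2\le\frac{C^2a^2s^{1-p}}{1-p}\le2C^2st.$$

The kernel $\widehat\kappa(x,x')=\langle\widehat\Pi\kappa_x,\kappa_{x'}\rangle_{\mathcal H}$ therefore has $\widehat\kappa(x,x)\le(\sqrt{2C^2st}+\sqrt t)^2\le6C^2st$. By (9), it satisfies (1) with $\tau=t$, $\alpha=1$ and $d=3C^2s$.

Its Hilbert space contains $\widehat\Pi g$ with norm at most $R$. With $h=g-\widehat\Pi g$,

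$$\|h\|^2=\langle h,Lh\rangle_{\mathcal H}\le(2t+t^{3/2})R^2\le3\varepsilon^2.$$

So $\mathcal E(\widehat\Pi g)\le8\varepsilon^2$. Apply Theorem 3 and Lemma 2 to $\widehat\kappa$, with fresh examples. □

**Proof of Theorem 4(b)** The terms with $k>k_0$ contribute at most $a^2k_0^{-p}\kappa(x,x)/u^2\le1/(k_0u^2)$ to $D(u)$. Thus

$$D(u)\le C^2\int_0^{k_0}\min\{1,a^4u^{-2}v^{-2p}\}\,dv+\frac1{k_0u^2}.$$

For $p<1/2$ this is at most $\frac{2C^2}{1-2p}N_*(t/u)^2$. For $p=1/2$ and $u\ge t$ it is at most

$$2C^2s\,(t/u)^2\big(\ln(e/(st))+\ln(u/t)\big)\le2C^2N_*\,t/u.$$

Apply Theorem 3 with $\tau=t$ and $\eta=1$, ignoring half of the labels. □

For part (c) we use coordinates that are conditionally independent given the label, as in co-training (Blum & Mitchell, 1998).

**Lemma 3.** *Let $m_1,\dots,m_M\ge2$ be powers of two, let $q=\sum_l1/m_l$, and let $0<\omega\le1/M$. On $\mathcal X=\prod_l\{1,\dots,m_l\}$ put $\kappa(x,x')=\omega\sum_l\mathbf 1\{x_l=x_l'\}$. There is a family of noiseless problems with $\|f\|_{\mathcal H}=R$ and $|\phi_k|\le1$ such that:*

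*(i) the positive eigenvalues are $\omega q$, twice, and $\omega/m_l$, with multiplicity $m_l-2$ for each $l$;*

*(ii) any learner with $N\le1/(4q)$ labeled examples has error at least $R^2\omega q/4$ with probability at least $1/16$ on some member of the family.*

**Proof of Lemma 3** A member is specified by balanced colorings $c_l:\{1,\dots,m_l\}\to\{\pm1\}$. To draw $x$, choose a uniform sign $\xi$, and then choose the $x_l$ independently and uniformly from $c_l^{-1}(\xi)$.

The function $\phi(x)=q^{-1}\sum_lc_l(x_l)/m_l$ is bounded by 1 and equals $\xi$ almost surely. Direct computation gives $L1=\omega q$ and $L\phi=\omega q\,\phi$.

For each $l$, complete $1$ and $c_l$ to a Hadamard basis. Each remaining basis vector $h$ has mean zero on both color classes. By conditional independence, the functions $x\mapsto h(x_l)$ are orthonormal eigenfunctions with eigenvalue $\omega/m_l$. Together with $1$ and $\phi$, they span in $L_2$ all sums of functions of one coordinate, and hence the range of $L$. This proves (i). Take $f=F\phi$ with $F=R\sqrt{\omega q}$, so that $\|f\|_{\mathcal H}=R$.

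For (ii), draw the colorings uniformly and condition on the training data. The posterior is uniform over the colorings consistent with the observed symbols. Call $x$ fresh if, for every $l$, the symbol $x_l$ has not been observed in coordinate $l$.

For either sign, the probability that a test example has that sign and is fresh is at least $\frac12(1-2Nq)\ge\frac14$. Given this event, the test point is uniform over the fresh points, by symmetry among the unobserved symbols. The expected error of any predictor is therefore at least the average over fresh $x$ of

$$\tfrac14\big[(\widehat g(x)-F)^2+(\widehat g(x)+F)^2\big]\ge F^2/2.$$

Clipping to $[-F,F]$ does not increase the error and bounds it by $4F^2$. A variable in $[0,4F^2]$ with mean at least $F^2/2$ is at least $F^2/4$ with probability at least $1/16$. This holds on average over the colorings, and hence for one of them. □

**Proof of Theorem 4(c)** Put $T=5Bt$. The hypotheses give $2T\le a^22^{-p}$ and $T\le1/2$. We choose the parameters of Lemma 3 so that

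$$T\le\omega q\le2T,\qquad1/q\ge N_*/(300B^2).$$

Then the two leading eigenvalues satisfy A1, and $R^2\omega q/4>B\varepsilon^2$. It remains to check A1 for the other eigenvalues, and that $\omega M\le1$.

*Case $p<1/2$.* Let $m$ be the power of two in $(1/(2T),1/T]$. Take $M=\lceil k_0/m\rceil$, all $m_l=m$, and $\omega=1/M$. Then $\omega q=1/m\in[T,2T)$. There are at most $Mm$ positive eigenvalues. The small ones equal $1/(Mm)$, which is at most $a^2(Mm)^{-p}$ because $Mm\ge k_0$. Finally,

$$1/q=m/M\ge\tfrac12\min\{m,m^2/k_0\}\ge N_*/(200B^2).$$

*Case $p=1/2$.* Here $a^2=t\sqrt s$. Let $H=1+\lfloor\log_4(1/(st))\rfloor$, so that $H\ge\frac13\ln(e/(st))$. Let $m$ be the largest power of two not exceeding $sH^2/(50B^2)$. For $j=1,\dots,H$, take $2^j$ coordinates with alphabet size $m2^j$, and set $\omega=a^2\sqrt{m/2}$. Then $q=H/m$, and

$$\omega q=tH\sqrt{s/(2m)}\in[T,2T],\qquad\omega M\le\frac{H2^{H+1}}{10B}\,st\le4^{H-1}st\le1.$$

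The eigenvalues of group $j$ equal $a^2(2m4^j)^{-1/2}$, and their indices are at most $\sum_{i\le j}m4^i\le2m4^j$. So A1 holds. Finally, $1/q=m/H\ge sH/(100B^2)\ge N_*/(300B^2)$. □

## 5. Conclusions

Under A0–A2, the optimal number of labels is of order $\min\{C^2(aR/\varepsilon)^{2/p},R^2/\varepsilon^2\}\ln(1/\delta)$ for every $p>0$. For $p>1/2$ the same order suffices for the total number of examples. For $p\le1/2$, unlabeled data can save an unbounded factor.

Two questions remain open. For $p\le1/2$, we do not know whether $O(n_*)$ labels and $O(N_*)$ examples suffice simultaneously, since Theorem 4(a) uses more unlabeled points. Also, Algorithm 1 is tuned using the parameters of the class, and we have not shown that it can adapt to them without a logarithmic loss.
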